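# Differential equations for the log-gas at rational and irrational temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the bulk limit of the circular log-gas, we prove that the gap probability satisfies an algebraic differential equation if and only if the temperature is rational. The same holds for the pair correlation. For each $n\ge2$, the $n$-point correlation function is holonomic if and only if the temperature is rational.

&nbsp;

Fix $\beta>0$ and place $N$ particles on the unit circle according to the law
$$
\frac1{Z_N}\,|V(z)|^{2\beta}\prod_{j=1}^N\frac{dz_j}{2\pi i z_j},\qquad V(z)=\prod_{i<j}(z_i-z_j),\qquad Z_N=\frac{\Gamma(1+N\beta)}{\Gamma(1+\beta)^N}.
$$
We write $\langle\,\cdot\,\rangle_N$ for the average. The normalization is that of Okounkov [Ok]: the Dyson index is $2\beta$, and the classical ensembles have $\beta=1/2,1,2$.

Put $z_j=e^{iy_j/N}$. As $N\to\infty$, the points $y_j$ converge to the translation invariant process $\mathrm{Sine}_{2\beta}$ [KS, VV]. Let $\rho_n(y_1,\dots,y_n)$ be its correlation functions, and set
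$$
E(s;\gamma)=\mathbb E\,\gamma^{\#\{j:\ 0<y_j<s\}},\qquad s>0,\quad \gamma\in\mathbb C .
$$
Thus $E(s;0)$ is the gap probability, and its second derivative is proportional to the level spacing density.

Call $\rho_n$ *holonomic* if, in the region $y_1<\dots<y_n$, it satisfies in each variable a nontrivial linear ordinary differential equation with coefficients in $\mathbb C[y_1,\dots,y_n]$. Call a function $f(s)$ *differentially algebraic* if $P(s,f,f',\dots,f^{(k)})=0$ for some nonzero polynomial $P$.

The **main result** is the following.

*(A) If $\beta$ is rational, then every $\rho_n$ is holonomic, and $E(s;\gamma)$ is differentially algebraic for every $\gamma$.*

*(B) If $\beta$ is irrational, then no $\rho_n$ with $n\ge2$ is holonomic. Moreover, $\rho_2(0,s)$ is not differentially algebraic, and neither is $E(s;\gamma)$ for any $\gamma\ne1$.*

The equation for $E$ in (A) is explicit and does not depend on $\gamma$. Let $\beta=p/q$ in lowest terms. Define a formal series $\psi=\sum_k\psi_k(s)\eta^k$ by $\psi_0=E$ and
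$$
(k+1)\psi_{k+1}=\Big(k-\frac{k(k+1)}\beta\Big)\psi_k+s\sum_{j=0}^k(-is)^{k-j}\psi_j' . \tag{1.1}
$$
The equation is the vanishing of a Wronskian in $\eta$:
$$
\operatorname{Wr}\big(\eta^j\partial_\eta^l\psi:\ 0\le j\le d,\ 0\le l\le 2q\big)\Big|_{\eta=0}=0,\qquad d=4p+4q^2+6q . \tag{1.2}
$$
We make no attempt to minimize its order.

Differentially algebraic functions include the Painlevé transcendents, and they are closed under algebraic operations, integration and composition. So (B) excludes every finite expression of this kind for the spacing distribution at irrational $\beta$. In this sense the rationality assumption in the formulas of Ha [Ha] and Okounkov [Ok] belongs to the problem and not only to their method.

Section 2 contains preliminaries, and Sections 3 and 4 prove (A). In Section 5 we extract a hypergeometric series from the short distance expansion. In Section 6 we show that its coefficients have too many primes in their denominators, which proves (B). These primes come from the "zero squares" of [Ok]. For irrational $\beta$ such squares do not occur in the series, but they reappear after reduction modulo a prime.

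For $\beta=1$ the function $E$ is given by the fifth Painlevé equation [JMMS], and the cases $\beta=1/2,2$ reduce to this one [Me]. I know of no earlier equation for the bulk gap probability at other $\beta$, and of no earlier negative result. At the edges of the spectrum, Lax pairs for integer $\beta$ were found by Rumanov [R]; see also [GIKM]. For integer $\beta$ the correlations were computed by Forrester [F1], and $\rho_2$ is governed by a linear system [QV], which is solved by Bessel functions when $\beta=3$ [Q]. Probabilistic formulas for all $\beta$ are in [QV, AN], and the first short distance corrections are studied in [Fa].

The loop equations of Section 2.4 are standard; compare [K, DL]. Section 4 uses the contour manipulations of [DF] and the idea of Iorgov, Lisovyy and Teschner [ILT] that the monodromy of a degenerate field can close on a finite-dimensional space. Forrester [F3] used roots of unity in a related way. Section 6 combines classical arguments of Hurwitz [Hu] and of Chebyshev and Nagell [N].

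## 2. Jack polynomials, Janossy densities, and loop equations

### 2.1. Jack polynomials

See [M, Ch. VI] and [OO]. Let $P_\lambda$ be the monic Jack polynomial with parameter $\alpha=1/\beta$. A square $\square=(i,j)$ has content $c(\square)=j-1-\beta(i-1)$. With $a$ and $l$ denoting arm and leg lengths, put
$$
(x)_\lambda=\prod_{\square\in\lambda}(x+c(\square)),\quad H(\lambda)=\prod_{\square\in\lambda}(a+\beta l+1),\quad H'(\lambda)=\prod_{\square\in\lambda}(a+\beta l+\beta).
$$
Then
$$
P_\lambda(1^N)=\frac{(N\beta)_\lambda}{H'(\lambda)},\qquad \prod_j(1-x_j)^{-u}=\sum_\lambda\frac{(u)_\lambda}{H(\lambda)}P_\lambda(x). \tag{2.1}
$$
Taking leading terms in $N$ and in $u$, we get for $|\lambda|=k$
$$
[x_1\cdots x_k]\,P_\lambda=\frac{k!\,\beta^k}{H'(\lambda)},\qquad \Big(\sum_j x_j\Big)^k=k!\sum_{|\lambda|=k}\frac{P_\lambda}{H(\lambda)}. \tag{2.2}
$$
In $k$ variables, the Sekiguchi operator
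$$
V(x)^{-1}\det\big[x_i^{k-j}(u+x_i\partial_i-(j-1)\beta)\big] \tag{2.3}
$$
preserves symmetric polynomials with coefficients in $\mathbb Z[\beta,u]$. Its eigenvalue on $P_\lambda$ is $\prod_i(u+\lambda_i-(i-1)\beta)$.

### 2.2. Two integrals

Put $G_j=\Gamma(1+j\beta)$. The Morris integral [F2, Ch. 4] gives
$$
\Big\langle\prod_j|1-z_j|^{2k\beta}\Big\rangle_N=\prod_{j=0}^{N-1}\frac{G_jG_{j+2k}}{G_{j+k}^2}. \tag{2.4}
$$

By Kadell's theorem [Ka], the mean of $P_\mu(x)/P_\mu(1^N)$ for the weight $|V(x)|^{2\beta}\prod x_j^{A-1}(1-x_j)^{B-1}$ on $[0,1]^N$ is
$$
(A+(N-1)\beta)_\mu\big/(A+B+2(N-1)\beta)_\mu .
$$
The same expression with $A=-b-(N-1)\beta$ and $B=a+b+1$ is the mean for the weight $|V(z)|^{2\beta}\prod(1-z_j)^a(1-\bar z_j)^b$ on the torus [F2, Ch. 12].

The symmetry $x\mapsto1-x$, $A\leftrightarrow B$ is an identity of rational functions of $A$ and $B$. Hence the torus mean of $P_\mu(1-z)/P_\mu(1^N)$ is
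$$
(a+b+1+(N-1)\beta)_\mu\big/(a+1+(N-1)\beta)_\mu .
$$
Shifting $a$ by an integer extends this to $\mu=(-\lambda_N,\dots,-\lambda_1)$. For $a=b\ge\lambda_1$ the result is
$$
\frac{\big\langle P_\lambda\big(\tfrac1{1-z}\big)\prod_j|1-z_j|^{2a}\big\rangle_N}{\big\langle\prod_j|1-z_j|^{2a}\big\rangle_N}=P_\lambda(1^N)\,\frac{(-a)_\lambda}{(-2a)_\lambda}. \tag{2.5}
$$

### 2.3. Janossy densities

Fix $L>0$ and let $L<N\le\infty$. A superscript $N$ refers to the $N$-particle system and is omitted when $N=\infty$. The $k$-th Janossy density is the density for finding exactly $k$ points in $(-L,L)$, located at $y_1,\dots,y_k$. Write it as $|V(y)|^{2\beta}J_k^N(y)$. In this subsection, constants $C$ do not depend on $k$ or $N$.

**Lemma 2.1.** *The function $J_k^N$ is holomorphic in the polydisc $|y_i|<L$, and there*
$$
|J_k^N|\le C^{k^2}k^{-\beta k^2}. \tag{2.6}
$$
*As $N\to\infty$, we have $J^N_k\to J_k$ locally uniformly.*

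*Proof.* Let $N$ be finite and $k\le N$. Write the other particles as $e^{iw_j/N}$ with $0\le w_j<2\pi N$. Let $\mathbf 1$ be the indicator that all $w_j$ lie in $[L,2\pi N-L]$. Then
$$
J_k^N=C_{k,N}\prod_{i<j}\left(\frac{\sin\frac{y_i-y_j}{2N}}{\frac{y_i-y_j}{2N}}\right)^{2\beta}\Big\langle\mathbf 1\prod_{i,j}\Big(2\sin\frac{w_j-y_i}{2N}\Big)^{2\beta}\Big\rangle_{N-k},
$$
where
$$
C_{k,N}=\frac{N!\,Z_{N-k}\,N^{-\beta k(k-1)}}{(N-k)!\,(2\pi N)^k\,Z_N}.
$$
All bases of the powers have positive real part in the polydisc, so $J^N_k$ is holomorphic. The first product is at most $C^{k^2}$ in modulus.

For each $i$, the product over $j$ has modulus at most $e^{\beta L}\prod_j|1-x_i/z_j|^{2\beta}$, for a point $x_i$ of the closed unit disc determined by $y_i$. The function $\langle\prod_j|1-x/z_j|^{2k\beta}\rangle$ is radial and subharmonic in $x$, so its maximum on the disc is at $x=1$. By Hölder's inequality and (2.4), $|J_k^N|\le C^{k^2}b_k^N$, where
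$$
b_k^N=C_{k,N}\Big\langle\prod_j|1-z_j|^{2k\beta}\Big\rangle_{N-k}
=\frac{N!\,G_1^k}{(N-k)!\,(2\pi N)^k}\prod_{j=0}^{k-1}\frac{G_j}{G_{j+k}}\prod_{j=1}^{k-1}\frac{G_{N+j}}{N^{\beta k}G_{N-k+j}}. \tag{2.7}
$$
Each factor of the last product is at most $C^k$. By log-convexity, $G_j/G_{j+k}\le1/G_k\le C^kk^{-\beta k}$. This proves (2.6) for finite $N$. Montel's theorem and the convergence of the point processes give the rest. ∎

It follows that $\rho_n^N=|V|^{2\beta}R_n^N$, where
$$
R_n^N(y)=\sum_{k\ge0}\frac1{k!}\int_{(-L,L)^k}\prod_{i,j}|y_i-w_j|^{2\beta}\,|V(w)|^{2\beta}J^N_{n+k}(y,w)\,dw . \tag{2.8}
$$
The functions $R_n^N$ are continuous and converge locally uniformly to $R_n$. By (2.7), $R_n(0)=\lim b_n^N>0$.

Now insert the factor $\gamma^{\#\{j:\,0<w_j<s\}}$ into (2.8). For $n=0$ this gives $E^N(s;\gamma)$. For $n\ge2$ and $y=(0,\dots,0,s)$, multiply the result by $s^{2(n-1)\beta}$ and call it $g^N_{n,\gamma}(s)$. We have
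$$
g_{n,1}(s)=s^{2(n-1)\beta}R_n(0,\dots,0,s),\qquad g_{2,1}(s)=\rho_2(0,s),\qquad E''(s;\gamma)=(1-\gamma)^2g_{2,\gamma}(s). \tag{2.9}
$$
For the last identity, differentiate once in each endpoint of the interval and use translation invariance.

**Corollary 2.2.** *The functions $E^N$ and $g^N_{n,\gamma}$ are holomorphic in the half-disc $\operatorname{Re}s>0$, $|s|<L$. They are bounded there uniformly in $N$ and converge as $N\to\infty$. The function $R_n$ is real analytic off the diagonals.*

*Proof.* Replace $(-L,L)$ by the broken line through $-L,0,s,L$, parametrizing each segment affinely. The real part increases along this line, so the powers of ordered differences are holomorphic in $s$. Their product is $O(C^{k^2})$, and (2.6) applies. For $R_n$, use the broken line through $-L,y_1,\dots,y_n,L$. ∎

### 2.4. Loop equations

Take points $x_1,\dots,x_m$ off the unit circle and exponents $a_k\in\{1,-\beta\}$. Set
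$$
\Pi=\prod_{k,j}\big(1-(x_k/z_j)^{\pm1}\big)^{a_k},\qquad \Psi=\langle\gamma^{\#}\,\Pi\rangle_N,\qquad D_k=x_k\frac{\partial}{\partial x_k}.
$$
The sign is $+$ when $|x_k|<1$ and $-$ otherwise. The symbol $\#$ counts the particles on an arc from $t_0$ to $t_1$.

**Lemma 2.3.** *(a) If $\gamma=1$, each $D_k^2\Psi$ is a linear combination of $\Psi,D_1\Psi,\dots,D_m\Psi$, with coefficients rational in $x$ and polynomial in $N$.*

*(b) If $m=1$, $|x|<1$ and $a_1=-\beta$, then*
$$
\frac1\beta D^2\Psi+(N-1)D\Psi+\sum_{i=0,1}\frac{x\,t_i}{t_i-x}\,\frac{\partial\Psi}{\partial t_i}=0. \tag{2.10}
$$

*Proof.* By the symmetry $z\mapsto1/z$ it suffices to treat $k=1$ with $|x_1|<1$. Put
$$
a=a_1,\qquad u_{kj}=\frac{x_k}{z_j-x_k},\qquad U=\sum_ju_{1j},\qquad U_2=\sum_ju_{1j}^2 .
$$
Let $o_k=1$ if $|x_k|>1$ and $o_k=0$ otherwise. The integral of $\sum_jz_j\partial_{z_j}\big(u_{1j}\gamma^\#\Pi|V|^{2\beta}\big)$ over the torus vanishes. This gives
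$$
\Big\langle\gamma^\#\Pi\Big[\beta U^2-(\beta+a-1)U_2+(1+\beta(N-1))U-\sum_{k>1}\sum_j a_ku_{1j}(u_{kj}+o_k)\Big]\Big\rangle_N+\sum_i\frac{x_1t_i}{t_i-x_1}\frac{\partial\Psi}{\partial t_i}=0 .
$$

We have $D_k\Pi=-a_k\sum_j(u_{kj}+o_k)\Pi$ and $D_1^2\Pi=(a^2U^2-aU-aU_2)\Pi$. Both allowed values of $a$ satisfy $\beta+a-1=\beta/a$. So the first three terms contribute
$$
\frac{\beta}{a^2}D_1^2\Psi-\frac{a+\beta N}{a}D_1\Psi,
$$
which proves (b). For (a), use also $u_{1j}u_{kj}=(x_ku_{1j}-x_1u_{kj})/(x_1-x_k)$. ∎

## 3. Linear equations for $\rho_n$

Let $\beta=p/q$. We use the identity $\beta=p-(q-1)\beta$, which also lies behind the fat hooks of [Ok, Proposition 3.1].

**Proposition 3.1.** *Every $\rho_n$ is holonomic.*

*Proof.* In Lemma 2.3(a), take $n$ groups of variables. Each group has $p$ variables of exponent $1$ and $q-1$ variables of exponent $-\beta$ inside the circle, and the same outside. By the lemma, every derivative of $\Psi$ reduces to the $2^m$ derivatives in which no $D_k$ is repeated.

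Let $\mathcal D$ be the sum of the $D_k$ over the $i$-th group. Linear algebra over $\mathbb C(N,x)$ gives an equation
$$
\sum_{l\le2^m}\pi_l(N,x)\,\mathcal D^l\Psi=0
$$
with polynomials $\pi_l$. It is nontrivial for all large $N$.

Let $\zeta_1,\dots,\zeta_n$ lie on the circle. For $k$ in the $h$-th group, put $x_k=(1+\epsilon c_k)\zeta_h$, where the $c_k$ are generic real numbers of the appropriate signs. Divide the equation by the highest possible power of $\epsilon$, and let $\epsilon\to+0$.

Within one group, the quantities $|1-(x_k/z_j)^{\pm1}|$ are all comparable to $|\zeta_h-z_j|+\epsilon$, and the exponents add up to $2\beta$. So $\Psi$ converges boundedly to
$$
I_N(\zeta)=\Big\langle\prod_{h,j}|\zeta_h-z_j|^{2\beta}\Big\rangle_N .
$$
Hence $I_N$ satisfies, as a distribution, a nontrivial linear equation in $\zeta_i$. Its order and the degrees of its polynomial coefficients are bounded independently of $N$.

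Apply this to $I_{N-n}$ with $\zeta_h=e^{iy_h/N}$. Write the equation in terms of $\partial/\partial y_i$ and of the variables $-iN(\zeta_h-1)$, which tend to $y_h$. Normalize its vector of coefficients to length one and pass to a convergent subsequence. Since $C_{n,N}I_{N-n}\to R_n$ locally uniformly, we obtain a nontrivial equation for $R_n$. By Corollary 2.2 it holds classically off the diagonals. The factor $|V|^{2\beta}$ has rational logarithmic derivatives, so the claim follows. ∎

## 4. The equation for $E(s;\gamma)$

In this section $\Psi(x)$ is the function of Lemma 2.3(b), with $t_0=1$, $t_1=t=e^{i\sigma}$, $0<\sigma<2\pi$, $N\ge2$ and $\gamma\ne0$.

### 4.1. Continuation across the circle

For the moment $\beta>0$ is arbitrary. Put $\omega=e^{\pi i\beta}$ and $x=e^{i\xi}$. For $\pm\operatorname{Im}\alpha>0$ define
$$
S_\pm(\alpha)^c=e^{\mp ic\alpha/2}(1-e^{\pm i\alpha})^c,\qquad k_\pm(\alpha)=e^{-i\beta\alpha/2}S_\pm(\alpha)^{-\beta}.
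$$
For real $\alpha$ with $0<|\alpha|<2\pi$, the boundary values are
$$
S_\pm(\alpha)^c=|2\sin(\alpha/2)|^c\,e^{\mp\pi ic\operatorname{sgn}(\alpha)/2}. \tag{4.1}
$$

Let $d\mu_N=|V(e^{i\phi})|^{2\beta}d\phi$ on the simplex $0<\phi_1<\dots<\phi_N<2\pi$, and let $\nu(y)=\#\{j:\phi_j<y\}$. For $\pm\operatorname{Im}\xi>0$ and real $b$, put
$$
A^\pm_\gamma(\xi)=\int\gamma^{\nu(\sigma)}\prod_{j\le N}k_\pm(\xi-\phi_j)\,d\mu_N,
$$
$$
B^\pm_\gamma(\xi;b)=\int\gamma^{\nu(\sigma)}\prod_{j<N}k_\pm(\xi-\phi_j)\Big[\oint k_\pm(\xi-y)\prod_{j<N}S_\pm(y-\phi_j)^{2\beta}\,dy\Big]d\mu_{N-1}.
$$
The contour runs along the real axis from $b$ to $\operatorname{Re}\xi$ and then vertically toward $\xi$. It circles $\xi$ at distance $\frac12\min(1,|\operatorname{Im}\xi|)$ and returns the same way. It is oriented so that $\oint=(1-\omega^{\mp2})\int_b^\xi$ when $\beta<1$. The function $\Psi$ is a constant multiple of $A^+_\gamma$.

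**Lemma 4.1.** *(a) Let $\operatorname{Re}\xi$ be bounded. Near the real axis all these functions are $O(|\operatorname{Im}\xi|^{-\beta})$. Moreover,*
$$
\begin{aligned}
A^+&=O(1),& B^+&=O(|x|^{-\beta N})&&\text{as }x\to0,\\
A^-&=O(|x|^{-\beta N}),& B^-&=O(1)&&\text{as }x\to\infty .
\end{aligned}
$$

*(b) The functions $B_\gamma^\pm(\xi;b)$ for $b=0,\sigma,2\pi$ differ by linear combinations of $A^\pm_\gamma$ and $A^\pm_{\gamma\omega^{\mp2}}$.*

*(c) The functions $A^\pm_\gamma$ continue analytically across $(0,\sigma)$ and $(\sigma,2\pi)$, and*
$$
\begin{aligned}
\gamma B^\pm_\gamma(\xi;0)&=\omega^{\pm(N-1)}A_\gamma^\pm-\omega^{\mp1}A_\gamma^\mp&&\text{near }(0,\sigma),\\
B^\pm_\gamma(\xi;\sigma)&=\omega^{\pm(N-1)}A^\pm_{\gamma\omega^{\mp2}}-\omega^{\mp1}A_\gamma^\mp&&\text{near }(\sigma,2\pi).
\end{aligned}\tag{4.2}
$$

*Proof.* (a) If $z_k$ is the particle nearest to $x$, then $|z_j-z_k|\le2|z_j-x|$ for all $j$. So, for $x$ and the $z_j$ in a bounded set,
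$$
|V(z)|^{2\beta}\prod_j|x-z_j|^{-\beta}\le C_N\max_j|x-z_j|^{-\beta}. \tag{4.3}
$$
This gives the first bound; in $B^\pm$ we count $e^{iy}$ as one of the particles. The remaining bounds follow from
$$
k_+=O(1),\qquad k_-=O(e^{-\beta|\operatorname{Im}\alpha|}),\qquad S_\pm^{2\beta}=O(e^{\beta|\operatorname{Im}\alpha|}),
$$
which hold away from the singularities.

(b) Let $y\in(0,2\pi)$ be real and regard it as an $N$-th particle. If $j$ particles precede it, then by (4.1) the product of the $S_\pm^{2\beta}$ has phase $\omega^{\pm(N-1-2j)}$. Its modulus turns $d\mu_{N-1}\,dy$ into $d\mu_N$.

Let $(b,b')$ lie in $(0,\sigma)$ or in $(\sigma,2\pi)$, and replace $\oint$ by $(1-\omega^{\mp2})\int_b^{b'}$. Summing a geometric progression over $\nu(b)\le j<\nu(b')$, we obtain the integral $A_\gamma^\pm$ with the extra factor
$$
\omega^{\pm(N-1)}\big(\omega^{\mp2\nu(b)}-\omega^{\mp2\nu(b')}\big). \tag{4.4}
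$$
There is a further factor $\gamma^{-1}$ when $(b,b')\subset(0,\sigma)$. Taking the two whole intervals proves (b).

(c) First let $\beta<1$. By (4.3) we may let $\xi$ become real under the integral sign, and the vertical part of the contour contributes nothing in the limit. Use (4.4) with $b'=\xi$. By (4.1),
$$
\omega^{\mp2\nu(\xi)}\prod_{j\le N}k_\pm(\xi-\phi_j)=\omega^{\mp N}\prod_{j\le N}k_\mp(\xi-\phi_j).
$$
So (4.2) holds for the boundary values.

All our functions are holomorphic in $\beta$ for $\operatorname{Re}\beta>0$. They are $O(|\operatorname{Im}\xi|^{-\operatorname{Re}\beta})$ locally uniformly in $\beta$, so their distributional boundary values are also holomorphic in $\beta$. Thus (4.2) holds in the sense of distributions for all $\beta>0$. Holomorphic functions on the two sides of an interval with equal boundary values continue each other [Hö, §3.1]. ∎

### 4.2. An equation in $x$ of bounded size

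Now let $\beta=p/q$, so that $\omega^{2q}=1$.

**Proposition 4.2.** *For each $N$ and $t$, the function $\Psi$ satisfies a nontrivial equation $\sum_{l\le2q}\pi_l(x)D^l\Psi=0$, in which the $\pi_l$ are polynomials of degree at most $4p+4q^2+2q$.*

*Proof.* Let $\gamma'$ run over the $q$ numbers $\gamma\omega^{2k}$. Let $\mathcal V^\pm$ be the span of all $A^\pm_{\gamma'}$ and $B^\pm_{\gamma'}(\,\cdot\,;0)$, and let $r_\pm$ be the dimension of the span of the $A^\pm_{\gamma'}$ alone.

The shift $\xi\mapsto\xi+2\pi$ multiplies $A^\pm_{\gamma'}$ by a constant. Also, $B^\pm_{\gamma'}(\xi+2\pi;2\pi)$ is proportional to $B^\pm_{\gamma'}(\xi;0)$. By Lemma 4.1(b), the shift preserves $\mathcal V^\pm$. By (4.2), near either interval both $\mathcal V^+$ and $\mathcal V^-$ coincide with the span of all $A^+_{\gamma'}$ and $A^-_{\gamma'}$.

We therefore have a space of multivalued functions of $x\in\mathbb C\setminus\{0,1,t\}$ that contains $\Psi$ and is closed under monodromy. Its dimension $r$ satisfies
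$$
r\le r_++r_-\le2q . \tag{4.5}
$$

Choose a basis $f_1,\dots,f_r$. Let $W_l$ be the minor of the matrix $(D^if_j)_{0\le i\le r,\,1\le j\le r}$ obtained by deleting row $l$. Then $\sum_l(-1)^lW_lD^l\Psi=0$ and $W_r\not\equiv0$. A change of basis or a monodromy multiplies all the $W_l$ by the same constant. Choosing bases adapted to Lemma 4.1(a) and using Cauchy's estimates, we get
$$
W_l=O(|x|^{-\beta N(r-r_+)})\ \text{ at }0,\qquad W_l=O(|x|^{-\beta Nr_-})\ \text{ at }\infty .
$$

Near the circle, $W_l=O(|\operatorname{Im}\xi|^{-\kappa})$ with $\kappa=r\beta+r(r+1)/2$. Apply the mean value inequality to $\log|W_l|$ on the disc of radius $|\xi-\sigma|/2$ about $\xi$. Since $\log|\operatorname{Im}\xi|$ is locally integrable, this gives $W_l=O(|x-t|^{-\kappa})$. The same bound holds at $x=1$.

Consequently $W_l=x^{c_0}(x-1)^{c_1}(x-t)^{c_2}\pi_l(x)$, where the $\pi_l$ are polynomials and the exponents do not depend on $l$. The exponents may be chosen with
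$$
\operatorname{Re}c_0\ge-\beta N(r-r_+),\qquad \operatorname{Re}c_1,\ \operatorname{Re}c_2\ge-\kappa .
$$
The bound at infinity and (4.5) now give
$$
\deg\pi_l\le\beta N(r-r_+-r_-)+2\kappa\le2\kappa\le4p+4q^2+2q.\qquad∎
$$

### 4.3. Proof of (1.2)

Put $t=e^{is/N}$ and $x/(1-x)=N\eta$. Expand $\Psi=\sum_k\psi_k^N(s)\eta^k$, so that $\psi_0^N=E^N$. Rotation invariance gives $t_0\partial_{t_0}\Psi=-(D+t\partial_t)\Psi$, and (2.10) becomes
$$
\frac1\beta\,\partial_\eta\Big(\eta\big(\eta+\tfrac1N\big)\partial_\eta\Psi\Big)+\Big(1-\tfrac1N-\eta\Big)\partial_\eta\Psi=\frac{-iN(t-1)}{t+N(t-1)\eta}\,\partial_s\Psi .
$$
This is a recursion for the $\psi_k^N$. Since $N(t-1)\to is$, it tends to (1.1). By Corollary 2.2, $\psi^N_k\to\psi_k$.

We have $D=\eta(1+N\eta)\partial_\eta$. After clearing denominators, Proposition 4.2 gives an equation in $\eta$ of order at most $2q$, with coefficients of degree at most $d$. So $\Psi$ satisfies (1.2) for every $N$, and in the limit so does $\psi$. The case $\gamma=0$ follows by continuity.

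It remains to check that (1.2) is nontrivial. Its left side is a nonzero polynomial in the $\psi_k$. Indeed, for $\psi=\sum_{k=0}^{2q}e^{k\eta}$ the functions $\eta^j\partial^l_\eta\psi$ form a fundamental system of an equation with constant coefficients, so their Wronskian does not vanish.

By (1.1), $\psi_k$ equals $s^kE^{(k)}/k!$ plus a combination of lower derivatives with coefficients in $\mathbb C[s]$. This substitution is invertible over $\mathbb C(s)$. So (1.2) is a nontrivial algebraic differential equation for $E$. Together with Proposition 3.1, this proves (A). ∎

## 5. Expansion of $g_{n,\gamma}(s)$ at $s=0$

From now on $\beta$ is irrational. Fix $n\ge2$ and $\gamma$, and write $g=g_{n,\gamma}$. Consider the formal series
$$
F(x)=\sum_{k\ge0}a_kx^k=\sum_\lambda\frac{(-2\beta)_\lambda\,(-n\beta)_\lambda}{(-2n\beta)_\lambda}\,\frac{x^{|\lambda|}}{H(\lambda)H'(\lambda)}. \tag{5.1}
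$$
It continues to irrational $\beta$ the hypergeometric series in Forrester's formulas [F1].

**Proposition 5.1.** *There are formal power series $F_j$ such that, as $s\to+0$,*
$$
s^{-2(n-1)\beta}g(s)\sim R_n(0)\,e^{-i\beta s}F(-i\beta s)+\sum_{j\ge2}s^{\beta(j-1)(j+2n-2)}F_j(s). \tag{5.2}
$$
*The expansion may be differentiated term by term.*

*Proof. Step 1: the Mellin transform.* Take $L=2$, and for $N\le\infty$ put
$$
\mathcal M^N(u)=\int_0^1s^{-u}g^N(s)\,ds .
$$
In the $k$-th term of (2.8), call $s$ and the $w_j$ with $|w_j|<1$ the *inner* variables. Split the domain according to which variables are inner, their signs, and the order of their absolute values. There are at most $3^k(k+1)!$ pieces, and the power of $\gamma$ is constant on each.

On one piece, list the inner variables as $v_1,\dots,v_l$ by increasing absolute value, with $s=v_h$. Substitute $|v_j|=t_jt_{j+1}\cdots t_l$, where $0<t_j<1$. Then
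$$
\prod_j|v_j|^{2(n-1)\beta}\,|V(v)|^{2\beta}dv=\prod_{i<j}(1\pm t_i\cdots t_{j-1})^{2\beta}\prod_jt_j^{e_j-1}dt_j,\qquad e_j=j+\beta j(j+2n-3).
$$
The other factors that involve $v$ are $J^N_{n+k}$ and the $(1-v_i/w_j)^{2\beta}$ with $|w_j|\ge1$.

The Taylor coefficients of $(1-t)^{2\beta}$ are absolutely summable, and $J^N_{n+k}$ is holomorphic in the polydisc of radius $2$. Expand everything except $\prod t_j^{e_j-1}$ in powers of $t$, and integrate out the remaining $w_j$. By (2.6), the absolute values of the coefficients sum to $O(C^{k^2}k^{-\beta k^2})$, uniformly in $N$. The monomial $\prod t_j^{m_j}$ contributes to $\mathcal M^N$ its coefficient times
$$
\prod_{j<h}\frac1{e_j+m_j}\prod_{j\ge h}\frac1{e_j+m_j-u}. \tag{5.3}
$$

Hence $\mathcal M^N$ is meromorphic in $\mathbb C$, with poles in the discrete set $\Lambda=\bigcup_j(e_j+\mathbb Z_{\ge0})$. At any fixed positive distance from $\Lambda$ it is bounded uniformly in $N$. The poles are simple, because the $e_j$ are distinct modulo $\mathbb Z$. Let $-g^N_e$ be the residue at $e\in\Lambda$. By Vitali's theorem, $g_e^N\to g_e$.

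*Step 2: the expansion.* For $s<1$,
$$
\int_0^s(s-y)\,g^N(y)\,dy=\frac1{2\pi i}\int_{\operatorname{Re}u=1/2}\frac{\mathcal M^N(u)\,s^{u+1}}{u(u+1)}\,du .
$$
Moving the contour to the right gives an asymptotic expansion of the left side to all orders. By Corollary 2.2, the $k$-th derivative of the left side is $O(s^{-k})$ for every $k$. Interpolation inequalities on $[s,2s]$ then allow termwise differentiation. Thus
$$
g^N(s)\sim\sum_{e\in\Lambda}g_e^N\,s^{e-1},
$$
with all derivatives. This has the form (5.2), and it remains to find the coefficients $g_{e_1+m}$.

*Step 3: the first series.* Let $N$ be finite and $t=e^{is/N}$. Then
$$
s^{-2(n-1)\beta}g^N(s)=b_n^N\left(\frac{\sin\frac s{2N}}{\frac s{2N}}\right)^{2(n-1)\beta}\frac{\big\langle\gamma^\#\prod_j|1-z_j|^{2(n-1)\beta}|t-z_j|^{2\beta}\big\rangle_{N-n}}{\big\langle\prod_j|1-z_j|^{2n\beta}\big\rangle_{N-n}} .
$$
Fix $m$, and suppose first that $\beta>m+1$. The factor $\gamma^\#$ changes the last ratio by $O(s^{2\beta})$. Without it, the ratio may be differentiated $m+1$ times under the integral sign. For $z\ne1$ and small $s$,
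$$
|t-z|^{2\beta}=|1-z|^{2\beta}\,t^{-\beta}\Big(1-\frac{1-t}{1-z}\Big)^{2\beta}.
$$
By (2.1) and (2.5), the ratio agrees through order $s^m$ with
$$
t^{-\beta(N-n)}\sum_\lambda\frac{(-2\beta)_\lambda\,(-n\beta)_\lambda\,((N-n)\beta)_\lambda}{(-2n\beta)_\lambda\,H(\lambda)H'(\lambda)}\,(1-t)^{|\lambda|}. \tag{5.4}
$$
This expresses $g^N_{e_1+m}$ as $b_n^N$ times a rational function of $\beta$.

For finite $N$, the expansion in Step 1 is holomorphic in $\beta$ for $\operatorname{Re}\beta>0$ and converges locally uniformly. The coefficient $g^N_{e_1+m}$ comes from the terms (5.3) with $h=1$ and $m_1=m$. It is therefore meromorphic in $\beta$, with poles only at rational points. So the formula just obtained holds for all irrational $\beta>0$.

As $N\to\infty$, the series (5.4) tends coefficientwise to $e^{-i\beta s}F(-i\beta s)$, and $b_n^N\to R_n(0)$. ∎

**Corollary 5.2.** *If $g$ is differentially algebraic, then so is the formal series $F$.*

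*Proof.* The product $f=s^{-2(n-1)\beta}e^{i\beta s}g$ is also differentially algebraic. Substitute its expansion into an equation for $f$. Every term that involves some $F_j$ has exponent in $\beta\mathbb Z_{>0}+\mathbb Z$, and this set contains no integer. The terms with integer exponents show that $R_n(0)F(-i\beta s)$ satisfies the same equation. ∎

## 6. Denominators of the series (5.1)

The coefficients $a_k$ lie in the field $K=\mathbb Q(\beta)$. Let $v$ be a discrete valuation of $K$. The words *integral* and *unit*, and the sign $\equiv$, refer to $v$.

### 6.1. Zero squares

**Lemma 6.1.** *Suppose that $\beta$ and $(k+1)!$ are units. Let $f$ be a symmetric polynomial in $k$ variables with integral coefficients, and let $f(\lambda)$ be its value at the contents of $\lambda$. Then*
$$
\sum_{|\lambda|=k}\frac{f(\lambda)}{H(\lambda)H'(\lambda)}
$$
*is integral.*

*Proof.* Consider the operators on symmetric polynomials of degree $k$ in $k$ variables that are diagonal in the basis $P_\lambda$ and preserve integrality of coefficients. Their eigenvalues form a ring of functions of $\lambda$. By (2.3), this ring contains
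$$
\sum_i\Big[(\lambda_i-(i-1)\beta)^{m+1}-(-(i-1)\beta)^{m+1}\Big]=\sum_{\square\in\lambda}\Big[(c(\square)+1)^{m+1}-c(\square)^{m+1}\Big]
$$
for every $m$. Since $(k+1)!$ is a unit, it contains the power sums of the contents of degree at most $k$. Hence it contains their elementary symmetric functions, and so it contains $f$.

Let $T$ be the operator with eigenvalues $f(\lambda)$. By (2.2), our sum equals
$$
(k!)^{-2}\beta^{-k}\,[x_1\cdots x_k]\ T(x_1+\dots+x_k)^k,
$$
which is integral. ∎

Call $\square=(i,j)$ a *zero square* if $c(\square)-2n\beta\equiv0$, that is, if
$$
j-1\equiv(i-1+2n)\beta . \tag{6.1}
$$
Its *area* is $ij$.

**Lemma 6.2.** *Let $M$ be a positive integer. Suppose that $\beta$ and $(M+1)!$ are units, that some zero square has area at most $M$, and that*
$$
j\not\equiv i\beta\qquad\text{for }1\le i<2n,\quad 0\le j\le2M. \tag{6.2}
$$
*Let $k$ be the least area of a zero square. Then $a_k$ is the first coefficient of $F$ that is not integral.*

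*Proof.* There is only one zero square of area $k$. Indeed, by (6.1) its column number is a root of
$$
j^2-(1+(2n-1)\beta)j-k\beta\equiv0 .
$$
Two such squares would give two incongruent roots $j_1,j_2\le M$. Then $j_1+j_2-1\equiv(2n-1)\beta$, contrary to (6.2). Let $\square_0$ be the unique such square, and let $\mu$ be the rectangle with corner $\square_0$.

Next, $(-2\beta)_\mu(-n\beta)_\mu$ is a unit. Each of its factors at $(i,j)\in\mu$ has the form $j-1-i'\beta$, with $1\le i'<i-1+2n$. Suppose this is $\equiv0$. If $i'<2n$, we contradict (6.2). Otherwise $(i'+1-2n,\,j)$ is a zero square of area less than $k$, which is impossible.

For $m\le k$ put
$$
\mathcal B_m(x)=\prod_{ij\le m}\big(x+c(i,j)\big),\qquad
\mathcal A_m(x)=\sum_{|\lambda|=m}\frac{(-2\beta)_\lambda(-n\beta)_\lambda}{H(\lambda)H'(\lambda)}\,\frac{\mathcal B_m(x)}{(x)_\lambda}.
$$
Then $a_m=\mathcal A_m(-2n\beta)/\mathcal B_m(-2n\beta)$. The quotient $\mathcal B_m(x)/(x)_\lambda$ is a polynomial in $x$. Expanding it at $x=\infty$ shows that its coefficients are integral symmetric polynomials in the contents of $\lambda$. By Lemma 6.1, $\mathcal A_m$ has integral coefficients. For $m<k$ the number $\mathcal B_m(-2n\beta)$ is a unit, so $a_m$ is integral.

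Now evaluate $\mathcal A_k$ at $x_0=-c(\square_0)\equiv-2n\beta$. The only partition of $k$ that contains $\square_0$ is $\mu$, so only one term survives:
$$
\mathcal A_k(x_0)=\frac{(-2\beta)_\mu(-n\beta)_\mu}{H(\mu)H'(\mu)}\prod_{ij\le k,\ (i,j)\notin\mu}\big(x_0+c(i,j)\big).
$$
This is a unit divided by an integral element. It is itself integral, so it is a unit. Therefore $\mathcal A_k(-2n\beta)$ is a unit, whereas $\mathcal B_k(-2n\beta)\equiv0$. ∎

### 6.2. Counting primes

**Proposition 6.3.** *For irrational $\beta$, the series $F$ is not differentially algebraic.*

*Proof.* Suppose that $P(x,F,DF,\dots,D^rF)=0$, where $D=x\,d/dx$. This is a system of linear conditions over $K$ on the coefficients of $P$, so we may take $P$ over $K$. Choose it of least total degree in the arguments other than $x$.

*Hurwitz's recursion.* By minimality, the partial derivatives $P_j=\partial P/\partial(D^jF)$ do not all vanish at $F$. Let $x^\nu$ be the lowest power of $x$ that occurs in the series $P_j(F)$, and put
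$$
\chi(k)=\sum_jk^j\,[x^\nu]P_j(F).
$$
This is a nonzero polynomial in $k$. For $k>\nu$, Taylor's formula gives
$$
\chi(k)\,a_k=-[x^{k+\nu}]\ P\big(a_0+a_1x+\dots+a_{k-1}x^{k-1}\big).
$$
Choose $k_0>\nu$ larger than all integer roots of $\chi$. Among the valuations used below, discard the finitely many at which a coefficient of $P$, or one of $a_0,\dots,a_{k_0}$, is not integral. For all the others we have:

$(*)$ *If $a_k$ is the first non-integral coefficient, then $\chi(k)\ne0$ and $\chi(k)\equiv0$.*

*Transcendental $\beta$.* After scaling $P$, we may regard $\chi$ as a polynomial $\chi(k,\beta)$ over $\mathbb Q$. Let $v$ be the order of vanishing at $\beta=p/q$, where $p,q$ are coprime positive integers and $q\ge2n$. Condition (6.2) holds for every $M$, and the zero square of least area is $(q+1-2n,\ p+1)$. By Lemma 6.2 and $(*)$,
$$
\chi\big((p+1)(q+1-2n),\ p/q\big)=0
$$
for all but finitely many such pairs. These pairs are Zariski dense in the plane, and the two arguments of $\chi$ are algebraically independent functions of $p$ and $q$. So $\chi=0$, a contradiction.

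*Algebraic $\beta$, of degree $\delta\ge2$.* Scale $P$ so that the coefficients of $\chi$ are algebraic integers. Fix a finite set $\mathcal Q$ of primes $q>2n$, with largest element $q_0$, and let $M\to\infty$. Call a prime ideal of $K$ *large* if it lies over a rational prime $\ell>2q_0M$. Consider the numbers
$$
p-q\beta,\qquad q\in\mathcal Q,\quad 1\le p\le \frac M{2q},\quad q\nmid p . \tag{6.3}
$$

Suppose that a large prime ideal divides one of them. If also $j\equiv i\beta$, with $1\le i\le q_0$ and $0\le j\le2M$, then $\ell$ divides $jq-ip$. This integer is smaller than $\ell$ in absolute value, so $jq=ip$. It follows that (6.2) holds, and that the ideal divides no other number in (6.3). The square $(q+1-2n,\ p+1)$ is a zero square of area at most $M$. By Lemma 6.2 and $(*)$, the ideal divides a nonzero $\chi(k)$ with $k\le M$.

The norm of such a $\chi(k)$ is $O(M^{\delta\deg\chi})$. So it has at most $C_\chi=\delta\deg\chi+1$ large prime divisors. We conclude that at most $C_\chi M$ of the numbers (6.3) have a large prime divisor.

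Chebyshev's argument gives a lower bound. Fix $q\in\mathcal Q$ and put $X=M/2q$. Let $f\in\mathbb Z[x]$ be the minimal polynomial of $q\beta$, and let $\varrho(m)$ be its number of roots modulo $m$. The numbers $\varrho(\ell^e)$ are bounded, and
$$
\sum_{\ell\le Y}\frac{\varrho(\ell)\log\ell}{\ell}=\log Y+O(1);
$$
see [N]. We have
$$
\sum_{p\le X}\log|f(p)|=\delta X\log X+O(X),
$$
where $p$ runs over the positive integers. The primes $\ell\le2q_0M$ contribute to this sum at most
$$
\sum_{\ell\le2q_0M}\log\ell\sum_{e\ge1:\ \ell^e\le X^{\delta+1}}\varrho(\ell^e)\Big(\frac X{\ell^e}+1\Big)=X\log X+O(X).
$$
Each term $\log|f(p)|$ is at most $\delta\log X+O(1)$. Hence $p-q\beta$ has a large prime divisor for at least $(1-1/\delta-o(1))X$ values of $p\le X$. Since $\delta\ge2$ and $q\ge5$, at least $X/4$ of these values are prime to $q$ when $M$ is large.

Comparing the two bounds, we get $\sum_{q\in\mathcal Q}1/q\le8C_\chi$. The right side does not depend on $\mathcal Q$, while the sum of the reciprocals of the primes diverges. This is a contradiction. ∎

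### 6.3. Proof of (B)

By Corollary 5.2 and Proposition 6.3, no $g_{n,\gamma}$ is differentially algebraic. By (2.9), neither is $\rho_2(0,s)$, nor $E(s;\gamma)$ for $\gamma\ne1$.

Finally, suppose that $\rho_n$ is holonomic for some $n\ge2$. Then $R_n$ satisfies a nontrivial linear equation in $y_n$ with polynomial coefficients. Put $y_n=s>0$ and $y_i=\epsilon c_i$ for $i<n$, with generic increasing $c_i$. Divide by the highest possible power of $\epsilon$ and let $\epsilon\to+0$.

Since $R_n$ is continuous, we obtain a nontrivial linear equation for $R_n(0,\dots,0,s)$ in the sense of distributions. By Corollary 2.2 it holds classically. Then $g_{n,1}$ is differentially algebraic by (2.9), a contradiction. ∎
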